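\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Esc}{E_{\mathrm{sc}}}

\begin{document}
\title{On Constant Composition Codes for\\ General Alphabets and Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
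\maketitle

\begin{abstract}
Coding theorems for constant composition codes are established without restrictions on the alphabet sizes, for memoryless channels with countably generated output \(\sigma\)-algebras.

First, random coding, sphere packing, and two-sided strong converse bounds are proved for every composition of length \(n\geq4\), with explicit correction terms that depend on neither the channel nor the composition. The dominant correction is a relative rate loss of about \(1/\ln n\), which is shown to be unavoidable.

Second, for a composition sampled from an arbitrary input distribution, the error exponent above the critical rate and the strong converse exponent are shown to be given, almost surely, by the Augustin information of that distribution. No continuity, domination, or finiteness hypothesis is needed. If the input \(\sigma\)-algebra is also countably generated, then one decoder attains the random coding exponent almost surely on each channel.

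Third, at positive rates corresponding to orders in \((1/2,1)\), the optimal error probability for a sampled composition is expressed through the Augustin mean up to a factor that is bounded in probability. This part assumes finite Augustin information, mutually absolutely continuous output distributions, and a square integrable tilted density. On the power constrained Gaussian channel, the same method shows that subcodes of one permutation modulation are optimal up to a constant factor at rates strictly between the critical rate and the capacity.
\end{abstract}

\section{Introduction}
Since the early sixties, error exponents have been studied largely through constant composition codes, i.e., codes whose codewords are rearrangements of a single word. For a channel \(W\) with finite alphabets and a composition \(p\), three facts are classical:
\begin{enumerate}[(i)]
\item The optimal error exponent lies between the random coding exponent and the sphere packing exponent, which agree above the critical rate \cite{fano,sgb,haroutunian}.
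\item The optimal exponent of the probability of correct decoding is the strong converse exponent \cite{arimoto,dueck}.
\item The random coding exponent is attained by a decoder that does not depend on \(W\) \cite{ck}.
\end{enumerate}
Each of these exponents is a transform, in the order \(\alpha\), of the Augustin information \cite{augustin,poltyrev,csiszar,nak19}
\begin{align}
\label{eq:info}
I_\alpha(p;W)\triangleq\inf\nolimits_{q}\int D_\alpha(W(x)\Vert q)\,p(\dd x).
\end{align}

The definition \eqref{eq:info} does not require finite alphabets. Cheng and Nakibo\u{g}lu \cite{cn} proved that, for an arbitrary \(p\), a finite infimum is attained by a unique \(q\), the Augustin mean, and that this mean satisfies the same fixed point equation as in the finite case. It is natural to ask what these objects say about codes. A word drawn from a continuous \(p\) has \(n\) distinct letters, and a constant composition code is then a set of permutations.

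The usual achievability proofs do not cover such words. They compare the uniform distribution on the rearrangements with a product measure, at the cost of the reciprocal of the probability of the composition. This cost is polynomial for a fixed finite support. For \(n\) distinct letters it is \(n^n/n!\), about one nat per channel use. Ensembles with auxiliary cost constraints attain the random coding exponent on general alphabets \cite{smg14}, but their codewords do not share a composition. As for prefactors, sphere packing bounds for constant composition codes were refined in \cite{aw1,nak20}, and the latter obtains the prefactor \(n^{-1/(2\alpha)}\). The random coding bound was refined for product ensembles in \cite{aw2,smg13}, and third order results for constant composition ensembles on finite alphabets were given in \cite{smg15}. Universal decoders for infinite alphabets are known for separable or parametric families of channels \cite{fl,hayashi}.

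In this paper we extend (i)--(iii) to arbitrary input distributions on countably generated spaces, and we obtain the exact order of the error probability under a square integrability hypothesis. The paper is organized as follows. In \S\ref{sec:prelim} we fix the model and recall the result of \cite{cn}. In \S\ref{sec:uniform} we replace type counting by an inequality for permanents due to Bristiel and Caputo \cite{bc}. This gives non-asymptotic forms of (i) and (ii) that are uniform over all channels and compositions, see Theorem \ref{thm:uniform}. In \S\ref{sec:sampled} we prove a law of large numbers for the Augustin information and mean, and deduce almost sure forms of (i)--(iii) for sampled compositions, see Theorems \ref{thm:sampled} and \ref{thm:universal}. In \S\ref{sec:exact} we show, under the additional hypotheses stated there, that the Augustin mean determines the optimal error probability up to a bounded factor, see Theorem \ref{thm:exact}. In \S\ref{sec:disc} we discuss the methods and their limits.

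\section{Preliminaries}\label{sec:prelim}
A channel \(W\) is a transition probability from an input space with \(\sigma\)-algebra \(\cX\) to an output space with \(\sigma\)-algebra \(\cY\). Throughout, \(\cY\) is countably generated. The sets of probability measures on these spaces are \(\cP(\cX)\) and \(\cP(\cY)\). For \(p\in\cP(\cX)\), the joint distribution is \(p\circledast W\) and its output marginal is \(q_p\). We write \(\prec\) for absolute continuity, \(\sim\) for equivalence of measures, and \(|t|^+\) for \(\max\{t,0\}\).

\begin{definition}
For \(\alpha\in(0,\infty)\setminus\{1\}\), the \emph{R\'enyi divergence} is
\begin{align*}
D_\alpha(w\Vert q)\triangleq\tfrac{1}{\alpha-1}\ln\int\left(\tfrac{\dd w}{\dd\nu}\right)^{\alpha}\left(\tfrac{\dd q}{\dd\nu}\right)^{1-\alpha}\dd\nu,
\end{align*}
where \(\nu\) dominates \(w\) and \(q\), and \(D_1\) is the Kullback--Leibler divergence. We denote the integral in \eqref{eq:info} by \(D_\alpha(W\Vert q|p)\). For a second channel \(G\) we put \(D_1(G\Vert W|p)\triangleq\int D_1(G(x)\Vert W(x))\,p(\dd x)\).
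\end{definition}

We use the standard properties of \(D_\alpha\) from \cite{veh}: monotonicity in the order, data processing, lower semicontinuity, Pinsker's inequality, and convergence along increasing \(\sigma\)-algebras. An order \(\alpha\) is always paired with the parameter
\begin{align*}
\rho\triangleq\tfrac{1-\alpha}{\alpha}\in(-1,\infty).
\end{align*}

\begin{definition}
Let \(E_0(\rho,p)\triangleq\rho I_\alpha(p;W)\) for \(\rho\neq0\), and \(E_0(0,p)\triangleq0\). For \(L>0\), the \emph{random coding}, \emph{sphere packing}, and \emph{strong converse exponents} are
\begin{align*}
E_L(R,p)&\triangleq\sup\nolimits_{0\leq\rho<L}\;[E_0(\rho,p)-\rho R],\\
\Esp(R,p)&\triangleq\sup\nolimits_{\rho\geq0}\;[E_0(\rho,p)-\rho R],\\
\Esc(R,p)&\triangleq\sup\nolimits_{-1<\rho\leq0}\;[E_0(\rho,p)-\rho R].
\end{align*}
The \emph{critical rate} is the infimum of the positive rates at which \(E_1=\Esp\). We put \(I_0(p;W)\triangleq\inf_{\alpha>0}I_\alpha(p;W)\).
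\end{definition}

The Augustin information is nondecreasing in \(\alpha\). The function \(E_0(\cdot,p)\) is nondecreasing on \([0,\infty)\), because \(\rho D_\alpha(w\Vert q)=D_{1-\alpha}(q\Vert w)\) for \(\alpha\in(0,1)\).

\begin{definition}
The \emph{composition} of a word \(\bx=(x_1,\ldots,x_n)\) is \(\frac1n\sum_j\delta_{x_j}\). Its \emph{rearrangements} are the words \(\pi\bx\triangleq(x_{\pi(1)},\ldots,x_{\pi(n)})\) for permutations \(\pi\). An \emph{\((M,L)\) code on \(\bx\)} assigns a rearrangement of \(\bx\) to each of \(M\) equiprobable messages, with repetitions allowed, and has a measurable decoder that outputs at most \(L\) messages. An error occurs when the transmitted message is not among them. The infimum of the error probability of such codes on the memoryless channel \(W^n\) is \(\Pe(\bx,M,L)\).
\end{definition}

\begin{lemma}[{\cite[Lemmas 5 and 7]{cn}}]\label{lem:mean}
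Let \(\alpha\in(0,\infty)\) and \(I_\alpha(p;W)<\infty\). Then a unique \(q_{\alpha,p}\in\cP(\cY)\) attains \eqref{eq:info}, and
\begin{align}
\label{eq:gap}
D_\alpha(W\Vert q|p)-I_\alpha(p;W)\geq D_{1\wedge\alpha}(q_{\alpha,p}\Vert q)\qquad\forall q\in\cP(\cY).
\end{align}
Suppose in addition that \(W(x)\prec q_p\) \(p\)-a.s. Then \(q_{\alpha,p}\sim q_p\), and the functions
\begin{align}
\label{eq:g}
d(x)\triangleq D_\alpha(W(x)\Vert q_{\alpha,p}),\qquad
g(x,y)\triangleq e^{(1-\alpha)d(x)}\Big(\tfrac{\dd W(x)}{\dd q_{\alpha,p}}(y)\Big)^{\alpha}
\end{align}
satisfy, for \(q_{\alpha,p}\)-almost every \(y\), the fixed point equation
\begin{align}
\label{eq:fixed}
\int g(x,y)\,p(\dd x)=1.
\end{align}
\end{lemma}

We call \(g\) the \emph{tilted density}. We take a jointly measurable version and set it equal to one at the exceptional outputs, so that \eqref{eq:fixed} holds for all \(y\). The \emph{tilted channel} is \(G_\alpha(\dd y|x)\triangleq g(x,y)\,q_{\alpha,p}(\dd y)\). Substitution gives
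\begin{align}
\label{eq:change}
\tfrac{\dd W(x)}{\dd G_\alpha(x)}=e^{-\rho d(x)}g(x,\cdot)^{\rho},\qquad
\int g(x,y)^{-\rho}\,W(\dd y|x)=e^{-\rho d(x)}.
\end{align}

If \(p\) has finite support, then \(W(x)\leq q_p/p(x)\) on the support, and all hypotheses of Lemma \ref{lem:mean} hold; this case goes back to \cite{augustin,nak19}. Furthermore \(g(x,\cdot)\leq1/p(x)\) by \eqref{eq:fixed}, so \(\ln g(x,\cdot)\) is \(G_\alpha(x)\)-integrable and \eqref{eq:change} implies
\begin{align}
\label{eq:tilt}
D_1(G_\alpha\Vert W|p)+\rho I_1(p;G_\alpha)=E_0(\rho,p).
\end{align}
This leads to the familiar description of the exponents by auxiliary channels. The direction that we need is proved in Appendix \ref{app:aux} for completeness.

\begin{lemma}\label{lem:aux}
For any finitely supported \(p\) and any real numbers \(R<R'\),
\begin{align*}
\inf\nolimits_{G:\,I_1(p;G)\leq R'}D_1(G\Vert W|p)&\leq\Esp(R,p),\\
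\inf\nolimits_{G}\big[D_1(G\Vert W|p)+|R-I_1(p;G)|^+\big]&\leq\Esc(R,p).
\end{align*}
\end{lemma}

\section{Bounds That Do Not Depend on the Alphabets}\label{sec:uniform}
For \(n\geq2\) let
\begin{align*}
c_n\triangleq\tfrac{\ln n!}{n\ln n}.
\end{align*}
Then \(\max\{\frac12,1-\frac1{\ln n}\}\leq c_n<1\). The following sharp inequality is stated in \cite{bc} as the bound on a permanent by the product of the \(\ell^{1/c_n}\) norms of the rows. It improves the \(\ell^2\) bound of \cite{cll} and settles a conjecture of \cite{cll,sam}.

\begin{lemma}[Bristiel and Caputo \cite{bc}]\label{lem:perm}
For any \(n\geq 2\) and any non-negative \(n\times n\) matrix \(A\),
\begin{align*}
\frac1{n!}\sum_\pi\prod_{j=1}^nA_{j,\pi(j)}\leq\prod_{j=1}^n\Big(\frac1n\sum_{i=1}^nA_{j,i}^{1/c_n}\Big)^{c_n}.
\end{align*}
\end{lemma}

The fixed point equation \eqref{eq:fixed} is exactly the normalization that makes this inequality useful for coding.

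\begin{lemma}\label{lem:rc}
Let \(\bx\) be a word of length \(n\geq2\), and let \(f_1,\ldots,f_N\) be non-negative measurable functions satisfying \(\frac1n\sum_if_m(x_i,y)\leq1\) for all \(m\) and \(y\). Draw \(M\) independent uniformly random rearrangements of \(\bx\). Decode to the \(L\) codewords \(\bx'\) with the largest scores \(\max_m\prod_jf_m(x_j',y_j)\). Then for every \(m\) and every \(\rho\in(0,c_nL]\), the expected error probability is at most
\begin{align*}
\Big(\frac{eNM}{L}\Big)^{\rho/c_n}\prod_{j=1}^n\int f_m(x_j,y)^{-\rho}\,W(\dd y|x_j).
\end{align*}
\end{lemma}
\begin{proof}
Fix \(\by\) and \(t>0\). Apply Lemma \ref{lem:perm} to \(A_{j,i}=f_m(x_i,y_j)^{c_n}\) for each \(m\). By Markov's inequality and the union bound, a random rearrangement has a score of at least \(t\) with probability at most \(Nt^{-c_n}\).

Now let \(t\) be the score of the transmitted word \(\bx'\). An error requires \(L\) other codewords with scores of at least \(t\). Its conditional probability is therefore at most
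\begin{align*}
1\wedge\tbinom{M-1}{L}\big(Nt^{-c_n}\big)^L
\stackrel{(a)}{\leq}\Big(\frac{eNM}{L}\,t^{-c_n}\Big)^{\rho/c_n}
\stackrel{(b)}{\leq}\Big(\frac{eNM}{L}\Big)^{\rho/c_n}\prod_jf_m(x_j',y_j)^{-\rho},
\end{align*}
where \((a)\) follows from \(\binom{M-1}{L}\leq(eM/L)^L\) and \(\rho/c_n\leq L\), and \((b)\) from the definition of the score. The expectation of the last expression under \(W^n(\bx')\) is the same for every rearrangement \(\bx'\).
\end{proof}

To remove the channel from the correction terms of the other bounds, we use the fact that every letter of a word has frequency at least \(1/n\). The next lemma is proved in Appendix \ref{app:moment}.

\begin{lemma}\label{lem:moment}
Let \(n\geq4\), \(s=n^{-1/2}\), and \(\xi=s\ln n\). Let \(p\) be the composition of a word \(\bx\) of length \(n\). For any channel \(G\), let \(I=I_1(p;G)\), and let \(f(x,\cdot)\) be the density of \(G(x)\) with respect to the output marginal of \(p\circledast G\). Then, for both signs,
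\begin{align*}
\frac1n\sum_{j=1}^n\ln\int f(x_j,y)^{\pm s}\,G(\dd y|x_j)\leq s\big(\pm I+\xi(I+2)\big).
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:uniform}
Let \(W\) be any channel, \(\bx\) any word of length \(n\geq4\), and \(p\) its composition. For integers \(M>L\geq1\) let
\begin{align*}
R=\tfrac1n\ln\tfrac ML,\qquad\xi=\tfrac{\ln n}{\sqrt n},\qquad R^-=(1-\xi)R-4\xi,\qquad R^+=\tfrac{R+4\xi}{c_n(1-\xi)}.
\end{align*}
Then
\begin{align}
\label{eq:below}
nE_{c_nL}\big(\tfrac{R+1/n}{c_n},p\big)&\leq\ln\frac1{\Pe(\bx,M,L)}\leq\frac n{n-1}\big(n\Esp(R^-,p)+\ln2\big),\\
\label{eq:above}
n\Esc(R,p)&\leq\ln\frac1{1-\Pe(\bx,M,L)}\leq\frac n{n-1}\big(n\Esc(R^+,p)+\ln4\big).
\end{align}
\end{theorem}
\begin{proof}
For the first inequality in \eqref{eq:below}, apply Lemma \ref{lem:rc} with \(N=1\) and \(f_1=g\). Its hypothesis is \eqref{eq:fixed}, and the product in its conclusion equals \(e^{-nE_0(\rho,p)}\) by \eqref{eq:change}.

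The other three inequalities use two standard facts about codes on \(\bx\). Let \(G\) be any channel. If the output has distribution \(q^{\otimes n}\) independently of the message, then decoding is correct with probability at most \(L/M\). Thus, as in \cite{arimoto,augustin}, H\"older's inequality bounds the probability of correct decoding on \(G^n\) by
\begin{align}
\label{eq:arimoto}
\exp\Big(-n\tfrac{\beta-1}{\beta}\big(R-D_\beta(G\Vert q|p)\big)\Big)\qquad\forall\beta>1.
\end{align}
The first inequality in \eqref{eq:above} is the case \(G=W\). Second, suppose an event determined by the message and the output has probability at least \(1-1/n\) on \(G^n\). By the data processing inequality, its probability \(w\) on \(W^n\) satisfies
\begin{align}
\label{eq:dp}
\ln\tfrac1w\leq\tfrac n{n-1}\big(nD_1(G\Vert W|p)+\ln2\big).
\end{align}

For the second inequality in \eqref{eq:below} we follow \cite{haroutunian}. Let \(G\) satisfy \(I_1(p;G)\leq R^-+\xi/2\), and let \(q\) be the output marginal of \(p\circledast G\). Lemma \ref{lem:moment} with the plus sign gives
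\begin{align*}
D_{1+s}(G\Vert q|p)\leq R^-+\tfrac\xi2+\xi(R+2)=R-\tfrac32\xi.
\end{align*}
Since \(1+s\leq3/2\) and \(ns\xi=\ln n\), the bound \eqref{eq:arimoto} for \(\beta=1+s\) is at most \(1/n\). Hence \eqref{eq:dp} applies to the error event of every code. Taking the infimum over \(G\) with Lemma \ref{lem:aux} gives the inequality.

For the second inequality in \eqref{eq:above} we follow \cite{dueck}. Fix \(G\), and put \(I=I_1(p;G)\) and
\begin{align*}
K=\exp\big(nc_n[(1-\xi)I-3\xi]-1\big),\qquad M'=1\vee\big\lfloor K\wedge\tfrac ML\big\rfloor.
\end{align*}
There is an \((M',1)\) code on \(\bx\) whose error probability on \(G^n\) is at most \(1/n\). This is trivial if \(M'=1\). Otherwise it follows from Lemma \ref{lem:rc} for \(G\) with \(\rho=s\leq c_n\), together with Lemma \ref{lem:moment} for the minus sign, because
\begin{align*}
(eK)^{s/c_n}e^{ns(-I+\xi(I+2))}=e^{-ns\xi}=\tfrac1n.
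\end{align*}
Thus \eqref{eq:dp} applies to the event of correct decoding for this code. Assign \(L\) messages to each of its codewords, and assign the remaining messages arbitrarily. This multiplies the probability of correct decoding by
\begin{align*}
\tfrac{LM'}{M}\geq\tfrac12\big(1\wedge Ke^{-nR}\big)\geq\tfrac12e^{-n|R^+-I|^+},
\end{align*}
where the last step uses \(n\xi\geq1\) and \(0<c_n(1-\xi)<1\). Taking the infimum over \(G\) with Lemma \ref{lem:aux} completes the proof.
\end{proof}

At a fixed rate, the dominant correction in Theorem \ref{thm:uniform} is the factor \(1/c_n=1+\frac{1+o(1)}{\ln n}\). It cannot be improved to first order.

\begin{example}[The rate loss is unavoidable]
Let \(W\) be noiseless on the integers, fix \(R>0\), and put \(k=\lfloor Rn/\ln n\rfloor\). Let \(\bx\) consist of \(k\) distinct nonzero letters and \(n-k\) zeros. For every order, \(I_\alpha(p;W)\) is the entropy \(H(p)\), and
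\begin{align*}
nH(p)\geq k\ln n+k\big(1-\tfrac kn\big).
\end{align*}
There are at most \(n^k\) distinct rearrangements, so \(\Pe(\bx,2n^k,1)\geq1/2\). The rate \(R_n=\frac1n\ln(2n^k)\) tends to \(R\). For any \(b<1\),
\begin{align*}
nE_{c_n}\Big(\big(1+\tfrac b{\ln n}\big)\big(R_n+\tfrac1n\big),p\Big)\geq(1-b-o(1))k\to\infty.
\end{align*}
Hence \eqref{eq:below} becomes false if the factor \(1/c_n\) multiplying the rate is replaced by \(1+b/\ln n\).
\end{example}

\section{Coding Theorems for Arbitrary Input Distributions}\label{sec:sampled}
From now on \(p\in\cP(\cX)\) is arbitrary and \(X_1,X_2,\ldots\) are independent with distribution \(p\). We write \(\bX_n=(X_1,\ldots,X_n)\) and denote its composition by \(p_n\). In view of Theorem \ref{thm:uniform}, we need the limit of \(I_\alpha(p_n;W)\). The difficulty is the lower bound, since the Augustin mean of \(p_n\) can adapt to the sample. In particular, \(W(x)\) may have a part that is singular to \(q_p\) for every \(x\), as in \cite[Example 1]{cn}, and the mean of \(p_n\) then charges sets that the mean of \(p\) does not.

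Fix finite algebras \(\cY_1\subset\cY_2\subset\cdots\) that generate \(\cY\), and let \(W_k\) be the restriction of \(W\) to \(\cY_k\). The following lemma is proved in Appendix \ref{app:quant}.

\begin{lemma}\label{lem:quant}
For any \(W\), \(p\), and \(\alpha\in(0,\infty)\), we have \(I_\alpha(p;W_k)\uparrow I_\alpha(p;W)\), whether or not the limit is finite.
\end{lemma}

\begin{lemma}\label{lem:lln}
For any \(W\), \(p\), and \(\alpha\in(0,\infty)\), almost surely \(I_\alpha(p_n;W)\to I_\alpha(p;W)\). If \(I_\alpha(p;W)<\infty\), then almost surely \(q_{\alpha,p_n}\to q_{\alpha,p}\) in total variation.
\end{lemma}
\begin{proof}
Fix \(k\). Since \(\cY_k\) is finite, all hypotheses of Lemma \ref{lem:mean} hold for \(p\) and \(W_k\). Let \(\bar q\), \(d\), \(g\), and \(G_\alpha\) be the mean and the associated objects for this pair. For any \(q\in\cP(\cY_k)\) and \(\alpha\neq1\),
\begin{align*}
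D_\alpha(W_k\Vert q|p_n)-\int d\,\dd p_n
&=\int\tfrac1{\alpha-1}\ln\Big(\int\big(\tfrac{q(y)}{\bar q(y)}\big)^{1-\alpha}G_\alpha(\dd y|x)\Big)p_n(\dd x)\\
&\stackrel{(a)}{\geq}-\int\ln\Big(\int g(x,y)\,q(\dd y)\Big)p_n(\dd x)\\
&\stackrel{(b)}{\geq}-\ln\max_y\int g(x,y)\,p_n(\dd x),
\end{align*}
where \(y\) ranges over the atoms of \(\cY_k\). Here \((a)\) holds because the power mean of order \(1-\alpha\) is at most the arithmetic mean, and \((b)\) follows from Jensen's inequality. For \(\alpha=1\) the same steps apply with the geometric mean. The last expression does not depend on \(q\), and it tends to zero almost surely by \eqref{eq:fixed} and the strong law of large numbers. With the data processing inequality, we get
\begin{align*}
\liminf\nolimits_nI_\alpha(p_n;W)\geq\liminf\nolimits_nI_\alpha(p_n;W_k)\geq I_\alpha(p;W_k)\qquad\text{a.s.}
\end{align*}
Lemma \ref{lem:quant} now gives \(\liminf_nI_\alpha(p_n;W)\geq I_\alpha(p;W)\).

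If \(I_\alpha(p;W)<\infty\), then \(I_\alpha(p_n;W)\leq D_\alpha(W\Vert q_{\alpha,p}|p_n)\to I_\alpha(p;W)\) by the strong law. This proves the first assertion. It also shows that the left side of \eqref{eq:gap}, for the input distribution \(p_n\) and \(q=q_{\alpha,p}\), tends to zero. The second assertion follows from Pinsker's inequality.
\end{proof}

\begin{theorem}\label{thm:sampled}
For any channel \(W\) and any \(p\in\cP(\cX)\), the following holds with probability one. For every \(R>0\), every integer \(L\geq1\), and every sequence \(M_n\) with \(\frac1n\ln M_n\to R\),
\begin{align}
\label{eq:s1}
\liminf\nolimits_n-\tfrac1n\ln\Pe(\bX_n,M_n,L)&\geq E_L(R,p),\\
\label{eq:s2}
\limsup\nolimits_n-\tfrac1n\ln\Pe(\bX_n,M_n,L)&\leq\Esp(R,p)\qquad\text{if }R\neq I_0(p;W),\\
\label{eq:s3}
\lim\nolimits_n-\tfrac1n\ln\big(1-\Pe(\bX_n,M_n,L)\big)&=\Esc(R,p).
\end{align}
\end{theorem}
\begin{proof}
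We work on the event that \(I_\alpha(p_n;W)\to I_\alpha(p;W)\) for all rational orders, which has probability one by Lemma \ref{lem:lln}. All the rates in Theorem \ref{thm:uniform} tend to \(R\). Let \(R_n\) denote any of them.

Since \(E_0\) is nondecreasing, increasing a positive \(\rho\) by at most \(\delta\) lowers \(E_0(\rho,\cdot)-\rho R\) by at most \(\delta R\). Thus the supremum defining \(E_L(R,p)\) can be taken over rational \(\rho<L\). Each of these is smaller than \(c_nL\) for large \(n\), and \eqref{eq:s1} follows.

If \(R<I_0(p;W)\), then \(\Esp(R,p)=\infty\). If \(R>I_0(p;W)\), choose a rational \(\alpha_0<1\) with \(I_{\alpha_0}(p;W)<R\). For large \(n\), the orders below \(\alpha_0\) contribute only negative terms to the supremum defining \(\Esp(R_n,p_n)\). The remaining values of \(\rho\) can be rounded up to a finite rational grid of mesh \(\delta\). Hence \(\limsup_n\Esp(R_n,p_n)\leq\Esp(R,p)+\delta R\) for every \(\delta>0\), which proves \eqref{eq:s2}.

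Finally, for \(\rho<0\) we have \(E_0(\rho,\cdot)-\rho R=|\rho|(R-I_\alpha)\). Rounding \(|\rho|\) down to a finite rational grid of mesh \(\delta\) lowers the order, so it lowers a positive value of this expression by at most \(\delta R\). This holds for \(p\) and for every \(p_n\). Hence \(\Esc(R_n,p_n)\to\Esc(R,p)\), which proves \eqref{eq:s3}.
\end{proof}

\begin{remark}
The bounds \eqref{eq:s1} and \eqref{eq:s2} agree for \(L=1\) above the critical rate. At any \(R>I_0(p;W)\) they agree for all large \(L\). Infinite mutual information is allowed. For the pair in \cite[Example 1]{cn}, with parameter \(\gamma>1/2\), the formula given there yields \(E_0(\rho,p)=\ln\gamma+\frac1\alpha\ln(1+\alpha)\) for \(\rho>0\). The error exponent is therefore at least \(\ln2\gamma>0\) at every rate.
\end{remark}

The decoder need not know the channel. The proof of the next theorem is in Appendix \ref{app:univ}.

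\begin{theorem}\label{thm:universal}
Suppose that \(\cX\) is also countably generated, and let \(L\geq1\) be an integer. There is a decoding rule with list size \(L\), depending on neither \(W\) nor \(p\), with the following property. Let \(\frac1n\ln M_n\to R>0\), and let the \(n\)th codebook consist of \(M_n\) independent uniformly random rearrangements of \(\bX_n\). Then for each \(W\) and \(p\), almost surely, the error probability of the \(n\)th code is at most \(e^{-nE}\) for every \(E<E_L(R,p)\) and all large \(n\).
\end{theorem}

The exceptional null set has to depend on the channel. Indeed, for a continuous \(p\) one can change \(W\) on the sampled letters without changing \(E_L(R,p)\).

\section{The Augustin Mean and the Exact Order of the Error Probability}\label{sec:exact}
The exponents depend only on the average of the function \(d\) in \eqref{eq:g}. We now show that its individual values govern the error probability. In this section we fix \(\alpha\in(1/2,1)\), so that \(\rho\in(0,1)\), and we assume:
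\begin{enumerate}[({A}1)]
\item The measures \(W(x)\) are mutually absolutely continuous, and \(I_\alpha(p;W)<\infty\).
\item The tilted density satisfies \(g\in L^2(p\otimes q_{\alpha,p})\).
\item The rate \(R\triangleq I_1(p;G_\alpha)\) is positive.
\end{enumerate}
By (A1) we may take \(g\) positive and finite everywhere. Under \(p\circledast G_\alpha\) both \(g\) and \(1/g\) are integrable. Thus \(\ln g\) has moments of all orders, and its mean \(R\) is finite.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A3) for an \(\alpha\in(1/2,1)\), and let \(\ln M_n=nR+O(\sqrt n)\). For every \(\delta>0\) there is a \(K<\infty\) such that, for all large \(n\), on an event of probability at least \(1-\delta\),
\begin{align}
\label{eq:exact}
\frac1K\leq\frac{\Pe(\bX_n,M_n,1)}{n^{-\frac1{2\alpha}}\,M_n^{\rho}\,\prod_{j=1}^ne^{-\rho D_\alpha(W(X_j)\Vert q_{\alpha,p})}}\leq K.
\end{align}
\end{theorem}

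The prefactor \(n^{-1/(2\alpha)}\) is the one familiar from finite alphabets, even when all letters of the word are distinct. Moreover, if \(d\in L^2(p)\) and \(M_n=\lceil e^{nR}\rceil\), then \eqref{eq:exact} implies that
\begin{align*}
n^{-1/2}\big[\ln\Pe(\bX_n,M_n,1)+n\rho(I_\alpha(p;W)-R)\big]
\end{align*}
is asymptotically normal with mean zero and variance \(\rho^2\,\mathrm{Var}[d(X_1)]\).

For the proof we write \(q=q_{\alpha,p}\) and \(\imath(\bx,\by)=\sum_j\ln g(x_j,y_j)\). For a given pair \((\bx,\by)\) let
\begin{align*}
\Lambda\triangleq\frac1{n!}\sum_\pi e^{\imath(\pi\bx,\by)},\qquad
\mu(\pi)\triangleq\frac{e^{\imath(\pi\bx,\by)}}{n!\,\Lambda},\qquad
a\triangleq\sup_v\mu\{\pi:v\leq\imath(\pi\bx,\by)\leq v+1\}.
\end{align*}
Neither \(\Lambda\) nor \(a\) changes when \(\bx\) is rearranged. Let \(\EX\) denote expectation when \((\bX,\bY)\) has the distribution \((p\circledast G_\alpha)^{\otimes n}\). This distribution has density \(e^{\imath}\) with respect to \(p^{\otimes n}\otimes q^{\otimes n}\), which is invariant under rearrangements of \(\bx\). Hence, for any measurable \(F\geq0\),
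\begin{align}
\label{eq:sym}
\EX[F(\bX,\bY)]=\EX\Big[\sum\nolimits_\pi\mu(\pi)F(\pi\bX,\bY)\Big].
\end{align}
In what follows, \(C\) is a finite constant that does not depend on \(n\) and may change from line to line. The next two lemmas are proved in Appendix \ref{app:two}.

\begin{lemma}\label{lem:second}
Under (A1)--(A3), \(\EX[\Lambda]\leq C\).
\end{lemma}

\begin{lemma}\label{lem:anti}
Under (A1)--(A3), there are a constant \(\kappa>0\) and functions \(\zeta(\bx,\by)\in[0,1]\) such that \(a\leq Cn^{-1/2}+\zeta\) and \(\EX[\zeta]\leq Ce^{-\kappa n}\).
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We start with the upper bound. Use independent uniformly random rearrangements of \(\bx\) and decode by maximizing \(\imath\). Let \(\gamma(\bx,\by)\) be the fraction of permutations \(\sigma\) with \(\imath(\sigma\bx,\by)\geq\imath(\bx,\by)\). The random coding union bound \cite{ppv} and \eqref{eq:change} give
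\begin{align}
\label{eq:rcu}
\Pe(\bx,M_n,1)\leq e^{-\rho\sum_jd(x_j)}Z(\bx),\qquad
Z(\bx)\triangleq\int e^{\rho\imath}\,(1\wedge M_n\gamma)\,G_\alpha^n(\dd\by|\bx).
\end{align}
Splitting the range of \(\imath\) into unit intervals, we get
\begin{align*}
\gamma(\pi\bx,\by)=\Lambda\sum_{\sigma:\,\imath(\sigma\bx,\by)\geq\imath(\pi\bx,\by)}\mu(\sigma)e^{-\imath(\sigma\bx,\by)}\leq2\Lambda a\,e^{-\imath(\pi\bx,\by)}.
\end{align*}
Put \(B=2M_n\Lambda a\). Splitting again, on both sides of \(\ln B\), we get
\begin{align}
\label{eq:split}
\sum_\pi\mu(\pi)e^{\rho\imath(\pi\bx,\by)}\big(1\wedge Be^{-\imath(\pi\bx,\by)}\big)\leq aB^\rho\Big(\frac1{1-e^{-\rho}}+\frac1{1-e^{\rho-1}}\Big).
\end{align}
Therefore
\begin{align}
\label{eq:holder}
\EX[Z(\bX)]\stackrel{(a)}{\leq}CM_n^\rho\,\EX[\Lambda^\rho a^{1+\rho}]
\stackrel{(b)}{\leq}CM_n^\rho\,\EX[\Lambda]^\rho\,\EX\big[a^{\frac{1+\rho}{1-\rho}}\big]^{1-\rho}
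\stackrel{(c)}{\leq}CM_n^\rho\,n^{-\frac1{2\alpha}},
\end{align}
where \((a)\) follows from \eqref{eq:sym} and \eqref{eq:split}, \((b)\) from H\"older's inequality, and \((c)\) from Lemmas \ref{lem:second} and \ref{lem:anti} and \(1+\rho=1/\alpha\). Markov's inequality gives the upper bound in \eqref{eq:exact}.

For the lower bound we use the Berry--Esseen argument of \cite[Lemma 3.4]{nak20}, with the mean of \(p\) in place of the mean of \(p_n\). Under \(G_\alpha^n(\bx)\), the variable \(\imath(\bx,\bY)\) is a sum of independent terms, and its distribution is the same for all rearrangements of \(\bx\). The conditional variance of \(\ln g\) given the input has a positive mean, since otherwise \(g=1\) almost everywhere and \(R=0\). By Chebyshev's inequality and the law of large numbers, there is a \(K'\) such that, for large \(n\), the word \(\bx=\bX_n\) has the following properties with probability at least \(1-\delta/2\). The mean of the sum is within \(K'\sqrt n\) of \(nR\), its variance lies in \([n/K',K'n]\), and the third absolute central moments of its terms add up to at most \(K'n\).

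Let \(u=\ln M_n-\frac12\ln n=nR+O(\sqrt n)\). By the Berry--Esseen theorem there is a constant \(b\) such that, for all such words and all large \(n\),
\begin{align*}
G_\alpha^n(u-b\leq\imath\leq u\,|\,\bx)\geq2n^{-1/2}.
\end{align*}
On the other hand, for any code with codewords \(\bx^m\) and disjoint decoding regions \(A_m\),
\begin{align*}
\frac1{M_n}\sum_mG_\alpha^n(A_m\cap\{\imath\leq u\}\,|\,\bx^m)\leq\frac{e^u}{M_n}\sum_mq^{\otimes n}(A_m)\leq n^{-1/2}.
\end{align*}
Thus on \(G_\alpha^n\) an error with \(\imath\geq u-b\) has probability at least \(n^{-1/2}\). By \eqref{eq:change}, the error probability on \(W^n\) is at least \(n^{-1/2}e^{\rho(u-b)}e^{-\rho\sum_jd(x_j)}\). This is the lower bound in \eqref{eq:exact}.
\end{proof}

The set of all rearrangements of a real vector is Slepian's permutation modulation \cite{slepian}. On the Gaussian channel, the preceding argument can be conditioned on the energy of the word, as shown in Appendix \ref{app:gauss}.

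\begin{corollary}\label{cor:gauss}
Consider the additive Gaussian noise channel with unit noise variance and the constraint \(\Vert\bx\Vert^2\leq nS\) on each codeword. Let \(R\) lie strictly between its critical rate and its capacity. Then there are a constant \(C\) and words \(\bx_n\) satisfying the constraint such that, for all large \(n\), \(\Pe(\bx_n,\lceil e^{nR}\rceil,1)\) is at most \(C\) times the smallest error probability of all codes of that size satisfying the constraint.
\end{corollary}

\section{Discussions}\label{sec:disc}
The method of types treats a random rearrangement as a product sample conditioned on its composition, and the cost of that conditioning grows with the alphabet. We have worked with the permutation directly. Gallager's average over competing codewords is then a permanent, and the fixed point equation of the Augustin mean says that the rows of the relevant matrix have unit averages. In Theorem \ref{thm:uniform} this permanent is bounded in the worst case, by the inequality of \cite{bc}. In Theorem \ref{thm:exact} it is bounded on average. The changes of measure in Theorem \ref{thm:uniform} and its bound \(n\Esc(R,p)\) are classical; the contribution there is the removal of the alphabets and the channel from the correction terms.

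The computation behind Lemma \ref{lem:second} is the second moment computation of the broken sample problem \cite{bh}. Han and Niles-Weed \cite{hn} bound the corresponding permanent for a fixed word. To turn this computation into the sharp prefactor, we used the anti-concentration of Lemma \ref{lem:anti} twice, once for the competing codewords and once for the transmitted one. The argument needs the mean of \(p\) itself, whose existence is the result of \cite{cn}.

Some questions are not settled here. For ordinary decoding below the critical rate we obtain only bounds. Theorem \ref{thm:exact} holds in probability and does not identify the constant factor. It also says nothing about the prefactor when (A1) or (A2) fails, although Theorems \ref{thm:uniform} and \ref{thm:sampled} still apply in that case.

\appendix
\subsection{Proof of Lemma \ref{lem:aux}}\label{app:aux}
Write \(D(G)=D_1(G\Vert W|p)\) and \(I(G)=I_1(p;G)\), and consider the convex set of channels with \(D(G)<\infty\). Let a binary variable \(J\), independent of the input \(X\), select one of two such channels. The average of \(D+\rho I\) over \(J\) exceeds its value at the averaged channel by
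\begin{align*}
(1+\rho)I(J;Y|X)-\rho I(J;Y).
\end{align*}
This is non-negative for all \(\rho\geq-1\), since \(I(J;Y|X)\geq I(J;Y)\geq0\). Hence \(D+\rho(I-R)\) is convex in \(G\) and affine in \(\rho\). By the minimax theorem \cite{fan}, the infimum over \(G\) can be exchanged with the maximum over any compact interval of values \(\rho\geq-1\).

By \eqref{eq:tilt}, the infimum over \(G\) is at most \(E_0(\rho,p)-\rho R\) for \(\rho>-1\). It is concave in \(\rho\), so its value at \(-1\) is at most its limit from the right. The interval \([-1,0]\) now gives the second inequality of the lemma. The interval \([0,\lambda]\) gives
\begin{align*}
\inf\nolimits_G\big[D(G)+\lambda|I(G)-R|^+\big]\leq\Esp(R,p).
\end{align*}
If the right side is finite and \(\lambda\) is large, every nearly optimal \(G\) satisfies \(I(G)\leq R'\). This gives the first inequality.

\subsection{Proof of Lemma \ref{lem:moment}}\label{app:moment}
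Let \(q\) be the output marginal of \(p\circledast G\). Fix a letter \(x\) of \(\bx\), and write \(f=f(x,\cdot)\), \(D=D_1(G(x)\Vert q)\), and \(v=\pm s\ln f\). Since \(p(x)\geq1/n\), we have \(f\leq n\).

On \(\{f\geq1\}\) we have \(|v|\leq\xi<1\), so \(e^v-1-v\leq v^2\leq s\xi\ln f\). The integral of \(\ln f\) over this set with respect to \(G(x)\) is at most \(D+1/e\), because \(-f\ln f\leq1/e\).

On \(\{f<1\}\) we have \(e^v-1-v\leq\frac{v^2}2e^{|v|}\leq\frac{s^2}2f^{-1/2}\ln^2f\), because \(s\leq1/2\). The integral of this bound with respect to \(G(x)\) is at most
\begin{align*}
\tfrac{s^2}2\sup\nolimits_{0<t<1}t^{1/2}\ln^2t=8e^{-2}s^2\leq s\xi,
\end{align*}
since \(8e^{-2}<\ln4\). Using \(\ln t\leq t-1\), we get \(\ln\int e^v\dd G(x)\leq\pm sD+s\xi(D+2)\). The lemma follows by averaging over the letters of \(\bx\).

\subsection{Proof of Lemma \ref{lem:quant}}\label{app:quant}
By data processing, \(I_\alpha(p;W_k)\) increases to a limit \(I^*\leq I_\alpha(p;W)\). For \(\alpha=1\) we have \(I_1(p;W_k)=D_1(W_k\Vert q_p|p)\), and the lemma follows by monotone convergence. Let \(\alpha\neq1\). We may assume \(I^*<\infty\).

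Let \(q_k\) be the Augustin mean for \(p\) and \(W_k\); it vanishes on the \(q_p\)-null atoms of \(\cY_k\). Along a subsequence, \(q_k(A)\) converges for every \(A\in\bigcup_j\cY_j\). The limits form a consistent family \(q^{(j)}\in\cP(\cY_j)\). Data processing, lower semicontinuity, and Fatou's lemma give
\begin{align}
\label{eq:consistent}
D_\alpha(W_j\Vert q^{(j)}|p)\leq I^*\qquad\forall j.
\end{align}
Let \(u_j\) and \(h_j(x,\cdot)\) be the densities of \(q^{(j)}\) and \(W_j(x)\) with respect to \(q_p\) on \(\cY_j\). The latter exist for all \(j\) for \(p\)-almost every \(x\). Both sequences are non-negative martingales under \(q_p\). Thus \(u_j\to u\) almost surely, with \(\int u\,\dd q_p\leq1\). Likewise \(h_j(x,\cdot)\to h(x,\cdot)\), the density of the \(q_p\)-absolutely continuous part of \(W(x)\). Put
\begin{align*}
Z_j(x)=\int h_j(x,\cdot)^\alpha u_j^{1-\alpha}\,\dd q_p,\qquad
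Z_\infty(x)=\int h(x,\cdot)^\alpha u^{1-\alpha}\,\dd q_p.
\end{align*}

Suppose \(\alpha>1\). Then \(I_1(p;W)\leq I^*<\infty\) by the case \(\alpha=1\), so \(W(x)\prec q_p\) \(p\)-a.s. Fatou's lemma gives \(Z_\infty(x)\leq\liminf_jZ_j(x)\).

Suppose \(\alpha<1\). We claim that \(h_j^\alpha u_j^{1-\alpha}\) is uniformly integrable under \(p\otimes q_p\). Since \(\int h_j(x,y)\,p(\dd x)=1\), Jensen's inequality gives \(\int h_j(x,y)^\alpha p(\dd x)\leq1\). Hence, for any \(K>0\),
\begin{align*}
\int_{\{u_j>K\}}h_j^\alpha u_j^{1-\alpha}\,\dd(p\otimes q_p)\leq\int_{\{u_j>K\}}u_j^{1-\alpha}\,\dd q_p\leq K^{-\alpha}.
\end{align*}
On \(\{u_j\leq K\}\) the integrand is at most \(K^{1-\alpha}h_j^\alpha\), which is bounded in \(L^{1/\alpha}(p\otimes q_p)\). This proves the claim. Therefore \(Z_j\to Z_\infty\) in \(L^1(p)\), and \(p\)-a.s. along a subsequence.

In both cases, along a subsequence and for \(p\)-almost every \(x\),
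\begin{align*}
D_\alpha(W(x)\Vert uq_p)=\tfrac1{\alpha-1}\ln Z_\infty(x)\leq\liminf\nolimits_jD_\alpha(W_j(x)\Vert q^{(j)}).
\end{align*}
Fatou's lemma and \eqref{eq:consistent} give \(D_\alpha(W\Vert uq_p|p)\leq I^*\). In particular, the measure \(uq_p\) is not zero. Its mass is at most one, so normalizing it does not increase the divergence. Thus \(I_\alpha(p;W)\leq I^*\).

\subsection{Proof of Theorem \ref{thm:universal}}\label{app:univ}
We merge countably many decoding metrics, in the spirit of \cite{fl}. Let finite algebras \(\cX_1\subset\cX_2\subset\cdots\) generate \(\cX\). Let \(\phi_1,\phi_2,\ldots\) enumerate the functions with positive rational values that are \(\cX_k\otimes\cY_k\)-measurable for some \(k\). At block length \(n\) we use the decoder of Lemma \ref{lem:rc} with \(N=n\) and
\begin{align*}
f_m(x,y)=\frac{\phi_m(x,y)}{\int\phi_m(x',y)\,p_n(\dd x')}.
\end{align*}
The composition \(p_n\) can be read from the codebook.

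Fix \(W\), \(p\), a rational \(\rho\in(0,L)\), an integer \(k\), and a rational \(\delta>0\). Let \(d\) and \(g\) be given by \eqref{eq:g} for \(p\) and \(W_k\), and put
\begin{align*}
\Psi(\phi)=-\int\ln\Big(\int\phi(x,y)^{-\rho}\,W(\dd y|x)\Big)p(\dd x).
\end{align*}
For an integer \(K\geq1\), let \(g_K=(g\wedge K)+1/K\). Then \(\int g_K(x,y)\,p(\dd x)\leq1+1/K\) by \eqref{eq:fixed}, and \(g_K^{-\rho}\leq g^{-\rho}+K^{-\rho}\). By \eqref{eq:change} and monotone convergence,
\begin{align*}
\Psi(g_K)\geq-\int\ln\big(e^{-\rho d}+K^{-\rho}\big)\dd p\to\rho I_\alpha(p;W_k)\qquad\text{as }K\to\infty.
\end{align*}
For each of the finitely many atoms \(y\) of \(\cY_k\), we can approximate \(g_K(\cdot,y)\) in \(L^1(p)\) by \(\cX_{k'}\)-measurable functions with rational values in \([1/K,K+1]\). Hence there is an \(m\) such that
\begin{align*}
\Psi(\phi_m)>\rho I_\alpha(p;W_k)-\delta,\qquad\max\nolimits_y\int\phi_m(x,y)\,p(\dd x)<e^\delta.
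\end{align*}
By the strong law and Lemma \ref{lem:rc}, almost surely and for all large \(n\), the conditional expectation of the error probability given \(\bX_n\) is at most
\begin{align*}
\big(\tfrac{enM_n}{L}\big)^{\rho/c_n}\exp\big(-n[\rho I_\alpha(p;W_k)-(1+\rho)\delta]\big).
\end{align*}
By Markov's inequality and the Borel--Cantelli lemma, the error probability of the code exceeds \(n^2\) times its conditional expectation only finitely often. There are countably many triples \((\rho,k,\delta)\). Taking the supremum over them and using Lemma \ref{lem:quant} proves the theorem.

\subsection{Proofs of Lemmas \ref{lem:second} and \ref{lem:anti}}\label{app:two}
\begin{proof}[Proof of Lemma \ref{lem:second}]
Let \(U:L^2(p)\to L^2(q)\) be the integral operator with kernel \(g\). By \eqref{eq:fixed}, \(U\) is the conditional expectation given the output under \(p\circledast G_\alpha\), so it is a contraction. By (A2), the operator \(T=U^*U\) has finite trace. Its eigenvalues are \(1=\lambda_0\geq\lambda_1\geq\cdots\geq0\). If \(\Vert Uf\Vert=\Vert f\Vert\), then \(f(x)=(Uf)(y)\) almost everywhere under \(p\circledast G_\alpha\sim p\otimes q\), so \(f\) is constant. Hence \(\lambda_1<1\).

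The kernel of \(T\) is \(T(x,x')=\int g(x,y)g(x',y)\,q(\dd y)\). For every permutation \(\pi\),
\begin{align}
\label{eq:cycles}
\EX\big[e^{\imath(\pi\bX,\bY)}\big]=\int\prod_jT(x_j,x_{\pi(j)})\,p^{\otimes n}(\dd\bx)=\prod_{\text{cycles }c\text{ of }\pi}\mathrm{tr}\,T^{|c|}.
\end{align}
By the exponential formula for permutations, \(\EX[\Lambda]\) is the coefficient of \(z^n\) in
\begin{align*}
\exp\Big(\sum_{\ell\geq1}\frac{z^\ell}\ell\,\mathrm{tr}\,T^\ell\Big)=\frac1{1-z}\prod_{k\geq1}\frac1{1-z\lambda_k}.
\end{align*}
This coefficient is a partial sum of the non-negative coefficients of the last product. It is therefore at most \(\prod_{k\geq1}(1-\lambda_k)^{-1}<\infty\).
\end{proof}

For Lemma \ref{lem:anti} we use the Kolmogorov--Rogozin inequality \cite{rogozin}. Let \(Q(V,\ell)\) be the supremum of the probabilities that \(V\) lies in a closed interval of length \(\ell\). There is an absolute constant \(C_0\) such that, for independent \(V_j\),
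\begin{align}
\label{eq:kr}
Q\Big(\sum\nolimits_jV_j,\ell\Big)\leq C_0\Big(\sum\nolimits_j\big[1-Q(V_j,\ell)\big]\Big)^{-1/2}.
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
For \(j\leq n/2\) let
\begin{align*}
\Delta_j(\bx,\by)=\ln\frac{g(x_{2j-1},y_{2j-1})\,g(x_{2j},y_{2j})}{g(x_{2j},y_{2j-1})\,g(x_{2j-1},y_{2j})}.
\end{align*}
The variables \(\Delta_j(\bX,\bY)\) are finite, independent, and identically distributed. They are not almost surely zero. Otherwise Fubini's theorem would show that \(g\) is a function of \(x\) times a function of \(y\), almost everywhere under \(p\otimes q\), contradicting (A3).

Choose \(b>1\) such that \(1/b\leq|\Delta_1|\leq b\) has positive probability, and let \(J(\bx,\by)\) count the indices \(j\) with \(1/b\leq|\Delta_j|\leq b\). By Hoeffding's inequality there is a \(\kappa>0\) such that \(J(\bX,\bY)<\kappa n\) has probability at most \(Ce^{-\kappa n}\). Put
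\begin{align*}
\zeta=\mu\{\pi:J(\pi\bx,\by)<\kappa n\}.
\end{align*}
Then \(\EX[\zeta]\leq Ce^{-\kappa n}\) by \eqref{eq:sym}.

Call two permutations equivalent if they differ by swaps within the pairs of positions \(\{2j-1,2j\}\). A swap only changes the sign of the corresponding \(\Delta_j\), so \(J\) is constant on each class. Condition \(\mu\) on a class and fix a representative. The swaps are then independent. The \(j\)th occurs with probability \((1+e^{\Delta_j})^{-1}\) and changes \(\imath\) by \(-\Delta_j\). For \(\ell=1/(2b)\), every index counted by \(J\) contributes at least \((1+e^b)^{-1}\) to the sum in \eqref{eq:kr}. Thus, on a class with \(J\geq\kappa n\), every unit interval has conditional probability at most \(Cn^{-1/2}\). Averaging over the classes gives \(a\leq Cn^{-1/2}+\zeta\).
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}
Let \(p\) be the zero mean Gaussian distribution with variance \(S\), and let \(M_n=\lceil e^{nR}\rceil\). We use the following known facts \cite{shannon,nak19,nak20}. The mean \(q_{\alpha,p}\) is a zero mean Gaussian distribution for every order. There is an \(\alpha\in(1/2,1)\) with \(R=I_1(p;G_\alpha)\). For large \(n\), every code with \(M_n\) codewords satisfying the constraint has an error probability of at least a positive constant times
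\begin{align}
\label{eq:shannon}
n^{-\frac1{2\alpha}}e^{-n\rho(I_\alpha(p;W)-R)}.
\end{align}

The distribution \(p\circledast G_\alpha\) is bivariate Gaussian with a squared correlation \(\lambda\in(0,1)\), so (A1)--(A3) hold. Let
\begin{align*}
\cB=\{\bx:nS-1\leq\Vert\bx\Vert^2\leq nS\}.
\end{align*}
This set is invariant under rearrangements, and \(p^{\otimes n}(\cB)=\Theta(n^{-1/2})\). Since \(d(x)\) is an affine function of \(x^2\), we have \(\sum_jd(x_j)=nI_\alpha(p;W)+O(1)\) on \(\cB\).

The kernel \(T(x,x')\) is the density, with respect to \(p\otimes p\), of the bivariate Gaussian distribution with marginals \(p\) and correlation \(\lambda\). Hence the measure integrated in \eqref{eq:cycles} has a Lebesgue density proportional to
\begin{align*}
\exp\Big(-\frac{\Vert\bx-\lambda\,\pi\bx\Vert^2}{2S(1-\lambda^2)}\Big).
\end{align*}
After normalization it is a zero mean Gaussian distribution whose covariance eigenvalues are all at least \(S\frac{1-\lambda}{1+\lambda}\). Under it, \(\Vert\bx\Vert^2\) is a sum of \(n\) independent \(\chi^2_1\) variables weighted by these eigenvalues. By \eqref{eq:kr}, it gives \(\cB\) a probability of at most \(Cn^{-1/2}\), uniformly in \(\pi\). Averaging over \(\pi\) and using Lemma \ref{lem:second}, we get \(\EX[\Lambda\,|\,\bX\in\cB]\leq C\). Lemma \ref{lem:anti} gives \(\EX[\zeta\,|\,\bX\in\cB]\leq C\sqrt n\,e^{-\kappa n}\).

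Since \(\cB\) is invariant, \eqref{eq:sym} holds for conditional expectations given \(\bX\in\cB\), and so does \eqref{eq:holder}. Hence some \(\bx_n\in\cB\) satisfies \(Z(\bx_n)\leq CM_n^\rho n^{-1/(2\alpha)}\). By \eqref{eq:rcu}, \(\Pe(\bx_n,M_n,1)\) is at most a constant times \eqref{eq:shannon}.

\end{document}
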